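\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\dist}{{\rm dist}}

\title{Lower Bounds in Fixed Dimension for Limited-Memory Subgradient Methods for Quasi-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
Hu, Li and Yu derived the iteration complexity and convergence rates of the quasi-convex subgradient method under a H\"older condition of order $p$ and weak sharp minima of order $q$. We show that, in any fixed dimension $n\ge2$, their estimates for the dynamic stepsize rule cannot be improved beyond constants by moving along nonnegative combinations of the last $m<n$ quasi-subgradients. This holds even if the coefficients are chosen with full knowledge of the objective, and the constants are absolute when $m\le n/2$. The oracle is assumed to break ties by returning an extreme ray of the quasi-subdifferential. The complexity bound holds from $n$ iterations on. The rate bounds hold at every iteration on a single function, provided that the condition number is large (for $q=p$) or the initial distance is small (for $q>p$). The complexity bound and the case $q=p$ extend to heavy-ball momentum at most $\exp(-12/(n-m))$ when $n-m\ge3$. They also extend, with a loss of $O(m^4)$, to coefficients of either sign, and for such coefficients the range $m<n$ is exact.

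\section{Introduction}
A quasi-convex function can be minimized by stepping against unit normals of its sublevel sets. The convergence of this subgradient method was studied by Kiwiel \cite{Kiwiel} and Konnov \cite{Konnov}. Hu, Li and Yu \cite{HLY} gave a common analysis of its standard, inexact and conditional versions for three stepsize rules. Their best estimates are those for the dynamic (Polyak-type) rule. Under a H\"older condition of order $p$, the best objective gap after $K$ iterations is $O(K^{-p/2})$. If the minima are also weak sharp of order $q$, then the squared distance to the solution set decreases linearly when $q=p$, and is $O(k^{-p/(q-p)})$ when $q>p$.

Matching lower bounds are known in high dimension. For Lipschitz convex functions they go back to Nemirovski and Yudin \cite{NY}; see \cite{DT} for the exact constant and \cite{Grimmer} for H\"olderian growth. Wang \cite{Wang} proved that the Polyak stepsize is minimax optimal among subgradient-span methods under convex error bounds. In these constructions each iteration reveals one new coordinate, so the dimension must be at least the number of iterations. For general methods some restriction of this kind is necessary, since the ellipsoid method converges linearly in each fixed dimension.

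These results leave room for improvement on a fixed problem. Once the number of iterations exceeds the dimension, better stepsizes might give a better rate. So might combining several recent subgradients, which is a common remedy for zig-zagging. We investigate this question for the problem
\begin{equation}\label{eq-P}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is continuous and quasi-convex, and for the following scheme. Here $\partial^*f$ is the quasi-subdifferential and $m\in\IN$ is the size of the memory.

\begin{algorithm}\label{alg}
{\rm Start from $x_1\in\R^n$ and $S_0:=\emptyset$. At iteration $k$, stop if $x_k$ is optimal. Otherwise, receive a unit vector $g_k\in\partial^*f(x_k)$, choose $S_k\subseteq S_{k-1}\cup\{k\}$ with $|S_k|\le m$ and real numbers $v_{k,j}$, and set
\begin{equation}\label{eq-alg}
x_{k+1}:=x_k-\sum_{j\in S_k}v_{k,j}g_j.
\end{equation}}
\end{algorithm}

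No rule for choosing $S_k$ and $v_{k,j}$ is prescribed. They may depend on the whole function $f$, on its minimizer and on the total number of iterations. In particular, line searches are free.

Our main results, Theorems \ref{thm-cx} and \ref{thm-rate}, concern nonnegative coefficients and any $m<n$. For $q>p$ we also require the stored vectors to be among the $m$ most recent ones. We construct functions on which every such sequence is as slow as the guarantees of the dynamic rule, up to constants that depend only on $n/(n-m)$. Thus a memory of $n/2$ quasi-subgradients, used optimally, gains only absolute constants in the worst case. The complexity bound requires $K\ge n$, and the rate bounds require the smallness condition \eqref{eq-small2}. Throughout, the oracle returns an extreme ray of $\partial^*f(x_k)$ when there is a choice. For the complexity bound and for $q=p$, Theorem \ref{thm-hb} adds moderate momentum and Theorem \ref{thm-sign} allows coefficients of either sign. When $p=q=1$ our functions are convex and Lipschitz, so the results apply to convex subgradient methods as well.

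The sublevel sets of our main example are long double pyramids over a simplex. The cross-section is the maximum-of-coordinates function used in the classical lower bounds \cite{NY}. The additional ingredient is a second family of facets, tilted so that a return from a long step carries the iterate away from the minimizer. With fewer than $n$ stored normals, there is always a linear functional, close to the coordinate along the axis, that no available step can decrease.

Several other lines of work are related. Slow convergence or failure in fixed dimension is known for particular methods, such as steepest descent with exact or Armijo--Wolfe line search \cite{Wolfe,AO}; see also \cite{Beretta} for the last iterate with a constant stepsize. Memory--query tradeoffs \cite{MSSV,Blanchard,MNS} limit the number of stored bits and allow arbitrary updates. The closest of these is due to Blanchard \cite{Blanchard}, who showed for feasibility problems that nearly linear memory forces nearly the complexity of gradient descent, in a regime where the dimension grows with the accuracy. Our model is incomparable with his, since we fix the dimension and hide no information but restrict the directions. For smooth functions, coefficients chosen with knowledge of the instance were proposed as a benchmark in \cite{MKK}, with full memory, and lower bounds for exact subspace methods with a window were given in \cite{KDG}. We do not know of a published lower bound that matches the rates of \cite{HLY} for Algorithm \ref{alg} in fixed dimension.

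Section 2 collects notation and the upper bounds to be matched. Section 3 contains the construction and the main theorems. Section 4 applies them to particular methods and proves the two extensions.

\section{Notations and preliminary results}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}(x,r)$ for a closed ball, and $f^*$ and $X^*$ for the optimal value and the solution set of \eqref{eq-P}. The quasi-subdifferential is the cone
\[
\partial^*f(x):=\{g\in\R^n:\langle g,y-x\rangle\le0\ \mbox{ whenever } f(y)<f(x)\}.
\]
A unit vector on an extreme ray of this cone is called an \emph{extreme quasi-subgradient}.

\begin{definition}
Let $p\in(0,1]$, $q\ge p$ and $L,\eta>0$.
\begin{enumerate}[{\rm (a)}]
\item $f$ satisfies the H\"older condition of order $p$ with modulus $L$ if $f(x)-f^*\le L\,\dist^p(x,X^*)$ on $\R^n$.
\item $f$ has weak sharp minima of order $q$ with modulus $\eta$ on a set $Z$ if $f(x)-f^*\ge\eta\,\dist^q(x,X^*)$ on $Z$. It has boundedly weak sharp minima of order $q$ if this holds on each ball with some modulus.
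\end{enumerate}
\end{definition}

Given these parameters and an initial distance $R>0$, put
\[
\sigma:=\Big(\frac{\eta}{L}\Big)^{\frac1p},\qquad \nu:=\frac qp-1,\qquad
D(k):=\begin{cases}R\exp(-\sigma^2k/2),&\nu=0,\\[1mm] \big(R^{-2\nu}+\nu\sigma^2k\big)^{-\frac1{2\nu}},&\nu>0.\end{cases}
\]
The next lemma is an explicit form of \cite[Theorems 4.2(iii) and 4.3(III)]{HLY}.

\begin{lemma}\label{lem-upper}
Let $f$ be continuous and quasi-convex with $X^*=\{0\}$ and $f^*=0$, and let it satisfy the H\"older condition of order $p$ with modulus $L$. Let $\|x_1\|=R$ and $x_{k+1}:=x_k-(f(x_k)/L)^{1/p}g_k$, with unit vectors $g_k\in\partial^*f(x_k)$.
\begin{enumerate}[{\rm (i)}]
\item $\min_{k\le K}f(x_k)\le L(R/\sqrt K)^p$ for each $K\in\IN$.
\item If $f(x)\ge\eta\|x\|^q$ on $\mathbb{B}(0,R)$, then $\|x_{k+1}\|\le D(k)$ for each $k\in\IN$.
\end{enumerate}
\end{lemma}
\begin{proof}
For this stepsize, the basic inequality of \cite[Section 4.1]{HLY} reads $\|x_{k+1}\|^2\le\|x_k\|^2-(f(x_k)/L)^{2/p}$. Summation gives (i). In case (ii), the iterates stay in $\mathbb{B}(0,R)$, so $\|x_{k+1}\|^2\le\|x_k\|^2(1-\sigma^2\|x_k\|^{2\nu})$. This settles $\nu=0$. If $\nu>0$, the inequality $(1-z)^{-\nu}\ge1+\nu z$ shows that $\|x_k\|^{-2\nu}$ grows by at least $\nu\sigma^2$ per step, as long as the iterates are nonzero.
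\end{proof}

Let $e_1,\dots,e_n$ be the standard basis and $\mathbf{1}:=\sum_ie_i$. We shall use
\[
e:=\frac{\mathbf{1}}{\sqrt n},\qquad u_i:=e_i-\frac{\mathbf{1}}n,\qquad t(x):=\langle e,x\rangle,\qquad h(x):=\max_{1\le i\le n}\langle u_i,x\rangle.
\]
The vectors $u_i$ are orthogonal to $e$ and sum to zero. Moreover, $\|u_i\|^2=1-\frac1n$ and $\langle u_i,u_j\rangle=-\frac1n$ for $i\ne j$.

\begin{lemma}\label{lem-h}
For each $x\in\R^n$ and $J\subseteq\{1,\dots,n\}$, one has $h(x)\ge0$,
\[
\|x\|^2\le t(x)^2+n^2h(x)^2\quad\mbox{and}\quad -(n-|J|)h(x)\le\sum_{i\in J}\langle u_i,x\rangle\le|J|h(x).
\]
\end{lemma}
\begin{proof}
The numbers $y_i:=\langle u_i,x\rangle$ are the coordinates of $y:=x-t(x)e$. They sum to zero and are at most $h:=h(x)$. This gives $h\ge0$ and the two-sided bound. Finally, $\|y\|^2\le\sum_i(h-y_i)^2\le(\sum_i(h-y_i))^2=n^2h^2$.
\end{proof}

\section{A unified lower bound for limited-memory methods}
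Fix integers $1\le m<n$, and write
\[
\mu:=\frac n{n-m},\qquad \Lambda:=(12\mu)^3.
\]
We consider the following conditions on a run of Algorithm \ref{alg}.
\begin{enumerate}
\item[(A1)] Each $g_k$ is an extreme quasi-subgradient.
\item[(A2)] All coefficients $v_{k,j}$ are nonnegative.
\item[(A3)] $S_k\subseteq\{k-m+1,\dots,k\}$ for each $k$.
\end{enumerate}
Condition (A1) concerns the oracle. It is irrelevant which extreme ray is returned, so the method may even make this choice itself. Condition (A3) is needed only when $q>p$.

\subsection{The objective function}
In this subsection and the next, we assume that
\begin{equation}\label{eq-small1}
\frac qp\,\Lambda n\,\sigma^2R^{2\nu}\le1.
\end{equation}
Define
\[
b:=\Big\lceil\frac{n-m}2\Big\rceil,\quad \omega:=\frac nb,\quad M:=2\omega,\quad A:=6n\omega^2,\quad \delta:=9A\sigma^2R^{2\nu},
\]
and
\[
\gamma(r):=3\sigma\min\{3Mr,R\}^{\nu}\quad\mbox{for } r\ge0,
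\]
so that $\gamma\equiv3\sigma$ when $\nu=0$. Since $2\le\omega\le2\mu$, these definitions and \eqref{eq-small1} give
\begin{equation}\label{eq-const}
36A\le\Lambda b,\qquad A\gamma(r)^2\le\delta,\qquad (1+\nu)\omega\delta\le\tfrac14.
\end{equation}
In particular, $\delta\le\frac18$ and $(1+2\nu)\delta\le\frac14$. The function $\gamma$ is nondecreasing, and $\gamma(\alpha r)\ge\alpha^\nu\gamma(r)$ for $\alpha\in(0,1]$. Bernoulli's inequality gives $(1-\delta)^{\nu\omega}\ge(1-\delta)^{(1+\nu)\omega}\ge\frac34$. Hence
\begin{equation}\label{eq-slow}
s'\ge(1-\delta)^{\omega}s\quad\Longrightarrow\quad\gamma(s')\ge\tfrac34\gamma(s).
\end{equation}

For $r>0$, let
\[
\psi_r(t):=\min\{(2M+1)r-t,\ M(r+t)\},\qquad P_r:=\{x:h(x)\le\gamma(r)\psi_r(t(x))\}.
\]
The minimum is attained by the first term if and only if $t\ge r$, and by the second if and only if $t\le r$. Its largest value is $2Mr$. Consequently,
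\begin{equation}\label{eq-box}
-r\le t(x)\le(2M+1)r\quad\mbox{and}\quad h(x)\le2Mr\gamma(r)\qquad\mbox{for each } x\in P_r.
\end{equation}
Thus $P_r$ is a polytope. It is described by the $2n$ inequalities
\begin{align}
\langle u_i+\gamma(r)e,\,x\rangle&\le(2M+1)r\gamma(r),&&i=1,\dots,n,\label{eq-F}\\
\langle u_i-M\gamma(r)e,\,x\rangle&\le Mr\gamma(r),&&i=1,\dots,n.\label{eq-B}
\end{align}

Fix $x\ne0$. The function $r\mapsto\gamma(r)\psi_r(t(x))$ is continuous, is less than $h(x)$ for small $r>0$, and increases strictly to infinity once it is nonnegative. Hence it equals $h(x)$ at exactly one $r>0$, which we denote by $\rho(x)$. Put $\rho(0):=0$ and
\begin{equation}\label{eq-f}
f(x):=L\big(M\rho(x)\gamma(\rho(x))\big)^p.
\end{equation}

\begin{lemma}\label{lem-f}
The function \eqref{eq-f} has the following properties.
\begin{enumerate}[{\rm (i)}]
\item It is continuous, coercive and quasi-convex, with $X^*=\{0\}$ and $f^*=0$.
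\item $f(x)\le L\|x\|^p$ on $\R^n$. If $p=q=1$, then $f$ is convex, piecewise linear and $L$-Lipschitz.
\item Let $x\ne0$ and $r:=\rho(x)$. Each extreme quasi-subgradient at $x$ is a positive multiple either of some $u_i+\gamma(r)e$, in which case $t(x)\ge r$, or of some $u_i-M\gamma(r)e$, in which case $t(x)\le r$.
\item If $4n\sigma R^\nu\le1$, then $f(x)\ge\eta\|x\|^p\min\{\|x\|,R\}^{q-p}$ on $\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By the definition of $\rho$, we have $\{\rho\le r\}=P_r$ and $\{\rho<r\}={\rm int}\,P_r$ for each $r>0$. So $\rho$ is continuous, coercive and quasi-convex, and it vanishes only at $0$. The function $f$ is a continuous, strictly increasing and unbounded transformation of $\rho$.

(ii) By \eqref{eq-const}, $nM^2\gamma(r)^2\le\delta\le1$, so the normals in \eqref{eq-F} and \eqref{eq-B} have norm at most one. Therefore $\mathbb{B}(0,Mr\gamma(r))\subseteq P_r$. A point $x\ne0$ lies on the boundary of $P_{\rho(x)}$, whence $\|x\|\ge M\rho(x)\gamma(\rho(x))$. If $p=q=1$, then $P_r=rP_1$, and $f$ is a multiple of the gauge of $P_1$. It is thus sublinear, piecewise linear and at most $L\|\cdot\|$.

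(iii) The cone $\partial^*f(x)$ is the normal cone of $P_r$ at $x$. It is generated by the normals of the active inequalities, so each extreme ray contains one of these normals. An inequality \eqref{eq-F} can be active only if the first term of $\psi_r(t(x))$ attains the minimum, and an inequality \eqref{eq-B} only if the second does.

(iv) Let $x\ne0$ and $r:=\rho(x)$. We have $M\ge4$ and $n\gamma(r)\le\frac34$. By Lemma \ref{lem-h} and \eqref{eq-box},
\[
\|x\|^2\le\big(\tfrac94Mr\big)^2+\big(\tfrac32Mr\big)^2\le(3Mr)^2.
\]
Hence $Mr\gamma(r)\ge\sigma\|x\|\min\{\|x\|,R\}^\nu$, which is the assertion.
\end{proof}

\begin{remark}
Two inequalities are active at $x$ only if two coordinates of $x$ coincide, or if $t(x)>0$ and $h(x)=2Mt(x)\gamma(t(x))$. Outside this null set the unit quasi-subgradient is unique, so (A1) is a tie-breaking rule. It cannot be dropped for our function, because $e\in\partial^*f(Re)$. The upper bounds of \cite{HLY} hold for every choice of quasi-subgradients, and hence under (A1).
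\end{remark}

\subsection{A reverse basic inequality}
Let $f$ be given by \eqref{eq-f}, and consider a run from $x_1:=Re$ that satisfies (A1). All statements below refer to iterates that are actually generated. The bounds will show that the run never stops. Put
\[
t_k:=t(x_k),\qquad r_k:=\rho(x_k),\qquad s_k:=\max\{t_k,r_k\}.
\]
We call the iteration $k$ \emph{forward} if $g_k$ is a positive multiple of $u_i+\gamma(r_k)e$, and \emph{backward} if it is a positive multiple of $u_i-M\gamma(r_k)e$. In both cases we write $i_k:=i$. By Lemma \ref{lem-f}(iii), $s_k=t_k$ if $k$ is forward, and $s_k=r_k$ if $k$ is backward. Since $r_1=R/(2M+1)<t_1$, the first iteration is forward and $s_1=R$.

\begin{lemma}\label{lem-w}
Let $s>0$, let $J\subseteq\{1,\dots,n\}$ have $b$ elements, and put
\[
w=w(J,s):=e+\tfrac32\omega\gamma(s)\sum_{i\in J}u_i.
\]
\begin{enumerate}[{\rm (i)}]
\item $\|w\|^2\le1+\delta$.
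\item If $j$ is forward, $i_j\notin J$ and $\gamma(s_j)\le\frac32\gamma(s)$, then $\langle w,g_j\rangle\le0$.
\item If $j$ is backward, and either $i_j\notin J$ or $\gamma(s_j)\ge\frac34\gamma(s)$, then $\langle w,g_j\rangle\le0$.
\item For each $j$, with $E_j:=A\gamma(s)\gamma(s_j)s_j$,
\[
t_j-\Big(1-\frac1\omega\Big)E_j\le\langle w,x_j\rangle\le t_j+\frac1\omega E_j.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
As $\|\sum_{i\in J}u_i\|^2\le b$, we get $\|w\|^2\le1+\frac94n\omega\gamma(s)^2\le1+\delta$. Next, $\langle w,e\rangle=1$, while
\[
\langle w,u_i\rangle=-\tfrac32\gamma(s)\ \mbox{ for } i\notin J,\qquad
\langle w,u_i\rangle\le\tfrac32\omega\gamma(s)=\tfrac34M\gamma(s)\ \mbox{ for } i\in J.
\]
This gives (ii) because $r_j\le s_j$, and (iii) because $r_j=s_j$ for backward $j$. Assertion (iv) follows from Lemma \ref{lem-h} and the bound $h(x_j)\le4\omega s_j\gamma(s_j)$ supplied by \eqref{eq-box}.
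\end{proof}

Call $(k,l)$ a \emph{short pair} if $k<l$, the iteration $k$ is forward, and fewer than $b$ forward iterations lie strictly between $k$ and $l$. For a short pair, there is a set $J\subseteq\{1,\dots,n\}$ such that
\begin{equation}\label{eq-J}
|J|=b,\qquad i_j\notin J\ \mbox{ for each } j\in S_k \mbox{ and each forward } j \mbox{ with } k<j<l.
\end{equation}
Indeed, at most $m+b-1$ values are excluded, and $n-(m+b-1)\ge b$. This is where the bound on the memory enters.

Define $T(s):=s(1-A\gamma(s)^2)$ for $s>0$. Then $T(s)\ge(1-\delta)s$. Moreover, $T$ is increasing, since it is continuous and $T'\ge1-(1+2\nu)\delta>0$ except at one point at most.

\begin{lemma}\label{lem-key}
Suppose that {\rm (A2)} holds, and that {\rm (A3)} holds if $q>p$. Then each short pair $(k,l)$ satisfies
\[
s_l\ge T(s_k)\quad\mbox{and}\quad\|x_l\|\ge\tfrac12s_k.
\]
\end{lemma}
\begin{proof}
We use strong induction on $l$. Let $(k,l)$ be short, and assume the assertion for all short pairs with a smaller second entry. Replace $k$ by a forward iteration $j\in[k,l)$ with the largest $s_j$. The pair remains short, and the assertion can only become stronger because $T$ is increasing. So we may assume that
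\begin{equation}\label{eq-max}
s_j\le s_k\quad\mbox{for each forward } j \mbox{ with } k<j<l.
\end{equation}
Choose $J$ as in \eqref{eq-J}, and let $w:=w(J,s_k)$. We claim that
\begin{equation}\label{eq-sign}
\langle w,g_j\rangle\le0\quad\mbox{for each } j\in S_k\cup\{k+1,\dots,l-1\}.
\end{equation}

First let $j$ be backward. If $j\in S_k$, then $i_j\notin J$. If $k<j<l$, then $(k,j)$ is short, so $s_j\ge(1-\delta)s_k$ by the induction hypothesis, and $\gamma(s_j)\ge\frac34\gamma(s_k)$ by \eqref{eq-slow}. In both cases Lemma \ref{lem-w}(iii) applies.

Now let $j$ be forward. Then $i_j\notin J$, so by Lemma \ref{lem-w}(ii) it suffices to show that $\gamma(s_j)\le\frac32\gamma(s_k)$. This is clear if $q=p$ or $j=k$, and it follows from \eqref{eq-max} if $j>k$. In the remaining case, (A3) gives $0<k-j<m$. Then $j$ is joined to $k$ by a chain of at most $\lceil(m-1)/b\rceil\le\omega$ short pairs, all with second entry at most $k$. The induction hypothesis yields $s_k\ge(1-\delta)^\omega s_j$, and \eqref{eq-slow} yields $\gamma(s_j)\le\frac43\gamma(s_k)$. This proves \eqref{eq-sign}.

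The steps $k,\dots,l-1$ use only the vectors in \eqref{eq-sign}. By (A2), Lemma \ref{lem-w}(iv) and $t_k=s_k$, we obtain
\begin{equation}\label{eq-mono}
\langle w,x_l\rangle\ge\langle w,x_k\rangle\ge s_k-\Big(1-\frac1\omega\Big)E_k,\qquad\mbox{where } E_k=A\gamma(s_k)^2s_k.
\end{equation}
If $s_l>s_k$, then $s_l\ge T(s_k)$ trivially. Otherwise $E_l\le E_k$, so Lemma \ref{lem-w}(iv) gives $\langle w,x_l\rangle\le s_l+E_k/\omega$. Together with \eqref{eq-mono}, this yields $s_l\ge s_k-E_k=T(s_k)$. Finally, \eqref{eq-mono} and Lemma \ref{lem-w}(i) give $\|x_l\|\ge(1-\delta)s_k/\sqrt{1+\delta}\ge s_k/2$.
\end{proof}

\begin{lemma}\label{lem-sum}
Under the assumptions of Lemma \ref{lem-key}, the run never stops, and for each $k\in\IN$,
\[
\min\{s_{k+1},\|x_{k+1}\|\}\ge\begin{cases}\frac12D(\Lambda k),&q=p,\\[1mm] \frac1{24\mu}D(\Lambda k),&q>p.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $k_0:=1$, and let $k_{i+1}$ be the $b$-th forward iteration after $k_i$, as long as it exists. Let $R_0:=R$ and $R_{i+1}:=T(R_i)$. Lemma \ref{lem-key} and the monotonicity of $T$ give $s_{k_i}\ge R_i$.

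Given $k$, take the largest $i$ with $k_i\le k$. Then $(k_i,k+1)$ is short, so $\min\{s_{k+1},\|x_{k+1}\|\}\ge R_i/2>0$. Also $ib\le k$, whence $36Ai\le\Lambda k$ by \eqref{eq-const}. It remains to estimate $R_i$.

If $q=p$, then
\[
R_i=R(1-\delta)^i\ge R\exp(-2\delta i)=R\exp(-18A\sigma^2i)\ge D(\Lambda k).
\]
Let $q>p$. For $0\le z\le\delta$, the mean value theorem and Bernoulli's inequality give
\[
(1-z)^{-2\nu}\le1+\frac{2\nu z}{1-(1+2\nu)z}\le1+4\nu z.
\]
Taking $z=A\gamma(s)^2\le9A\sigma^2(3Ms)^{2\nu}$, we get $T(s)^{-2\nu}\le s^{-2\nu}+36A\nu\sigma^2(3M)^{2\nu}$. Therefore
\[
R_i^{-2\nu}\le(3M)^{2\nu}\big(R^{-2\nu}+\nu\sigma^2\Lambda k\big),
\]
that is, $R_i\ge D(\Lambda k)/(3M)$. Since $3M\le12\mu$, the assertion follows.
\end{proof}

\subsection{Iteration complexity}
The first theorem is the counterpart of Lemma \ref{lem-upper}(i). It starts at $K=n$, where the classical lower bound ends.

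\begin{theorem}\label{thm-cx}
Let $1\le m<n\le K$, $p\in(0,1]$ and $L,R>0$. There exist a continuous quasi-convex function $f:\R^n\to\R$, satisfying the H\"older condition of order $p$ with modulus $L$, and a point $x_1$ with $\dist(x_1,X^*)=R$, such that each run of Algorithm \ref{alg} from $x_1$ satisfying {\rm (A1)} and {\rm (A2)} has
\[
\min_{1\le k\le K}f(x_k)-f^*\ge L\Big(\frac{R}{4\sqrt{\Lambda K}}\Big)^p.
\]
If $p=1$, then $f$ is convex, piecewise linear and $L$-Lipschitz.
\end{theorem}
\begin{proof}
Take $q:=p$, and choose $\eta$ so that $\sigma^2=1/(\Lambda K)$. Then \eqref{eq-small1} holds because $K\ge n$. Let $f$ be given by \eqref{eq-f} and $x_1:=Re$; the stated properties of $f$ are in Lemma \ref{lem-f}. By Lemma \ref{lem-sum}, $s_k\ge\frac12R\exp(-\frac12)\ge R/4$ for each $k\le K$. By \eqref{eq-box}, $s_k\le3Mr_k$. Hence $f(x_k)=L(3M\sigma r_k)^p\ge L(\sigma R/4)^p$.
\end{proof}

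\subsection{Convergence rates}
The second theorem is the counterpart of Lemma \ref{lem-upper}(ii). Its function depends neither on the method nor on the number of iterations.

\begin{theorem}\label{thm-rate}
Let $1\le m<n$, $p\in(0,1]$, $q\ge p$ and $L,\eta,R>0$, and suppose that
\begin{equation}\label{eq-small2}
\frac qp\,\Lambda n^2\sigma^2R^{2\nu}\le1.
\end{equation}
Then the function $f$ in \eqref{eq-f} is continuous, coercive and quasi-convex with $X^*=\{0\}$, and it satisfies the H\"older condition of order $p$ with modulus $L$. It has boundedly weak sharp minima of order $q$, with modulus $\eta$ on $\mathbb{B}(0,R)$ (on $\R^n$ if $q=p$). For each run of Algorithm \ref{alg} from $x_1=Re$ satisfying {\rm (A1)} and {\rm (A2)}, the following assertions hold.
\begin{enumerate}[{\rm (i)}]
\item If $q=p$, then $\dist(x_{k+1},X^*)\ge\frac12D(\Lambda k)$ for each $k\in\IN$.
\item If $q>p$ and {\rm (A3)} holds, then $\dist(x_{k+1},X^*)\ge\frac1{24\mu}D(\Lambda k)$ for each $k\in\IN$.
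\end{enumerate}
\end{theorem}
\begin{proof}
Condition \eqref{eq-small2} implies both \eqref{eq-small1} and $4n\sigma R^\nu\le1$. The properties of $f$ therefore follow from Lemma \ref{lem-f}, and the estimates from Lemma \ref{lem-sum}.
\end{proof}

\begin{remark}
(i) On the same problem, the dynamic rule achieves $\dist(x_{k+1},X^*)\le D(k)$. If $m\le n/2$, then $\mu\le2$, so the two bounds differ only by absolute constants in the iteration count and in the distance. For $q=p$, the best run then needs $\Theta((L/\eta)^{2/p}\log(R/\varepsilon))$ iterations to come within $\varepsilon\le R/4$ of the minimizer.

(ii) For $q>p$, condition \eqref{eq-small2} allows any $L$ and $\eta$, provided that $R$ is small. Every run in assertion (ii) satisfies
\[
\liminf_{k\to\infty}k^{\frac p{q-p}}\dist^2(x_k,X^*)\ge(24\mu)^{-2}(\Lambda\nu\sigma^2)^{-\frac1\nu},
\]
whereas for the dynamic rule the upper limit is at most $(\nu\sigma^2)^{-1/\nu}$.

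(iii) With a memory of size $n$, the same problem is solved in $n$ steps under (A1)--(A3). Write $\tilde g_j:=u_{i_j}+\gamma(r_j)e$, and set $x_{j+1}:=x_j-\varepsilon\tilde g_j$ for $j<n$. For small $\varepsilon>0$, the first $n$ iterations are forward. The indices $i_1,\dots,i_n$ are distinct, because $\langle u_i,x_j\rangle$ is largest exactly at the indices not yet used. Hence $e=\sum_j\tilde g_j/\sum_j\gamma(r_j)$. For small $\varepsilon$, the point $x_n=Re-\varepsilon\sum_{j<n}\tilde g_j$ is thus a nonnegative combination of $\tilde g_1,\dots,\tilde g_n$, and one more step reaches $0$.
\end{remark}

\section{Applications and extensions}

\subsection{Subgradient and multi-cut projection methods}
The standard subgradient method is the case $m=1$, $S_k=\{k\}$, and it satisfies (A2) and (A3). Taking $n=2$, we conclude that the exponents in \cite[Theorems 4.2(iii) and 4.3(III)(ii)]{HLY} cannot be improved in the plane by any sequence of stepsizes. The conditional method of \cite{HLY} coincides with the standard one on $\R^n$, so the same conclusion holds for it. The inexact method of \cite{HLY} may be given exact quasi-subgradients and is then subject to the same lower bounds. We make no claim about its dependence on the noise level.

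A natural way to use memory is to let $x_{k+1}$ be the projection of $x_k$ onto a nonempty polyhedron
\[
\{x:\langle g_j,x-x_j\rangle\le-\theta_{k,j}\ \mbox{ for each } j\in S_k\}.
\]
The optimality conditions of the projection give \eqref{eq-alg} with (A2), whatever the depths $\theta_{k,j}$ are. Hence Theorems \ref{thm-cx} and \ref{thm-rate} apply when the last $m<n$ cuts are kept. For convex $f$, this includes the Polyak minorant method \cite{DB} built from $m$ affine minorants.

\subsection{Heavy-ball method}
Momentum keeps a trace of all past quasi-subgradients, so it is not covered by Algorithm \ref{alg}. We now replace \eqref{eq-alg} by
\begin{equation}\label{eq-hb}
x_{k+1}:=x_k+\beta_k(x_k-x_{k-1})-\sum_{j\in S_k}v_{k,j}g_j,\qquad x_0:=x_1,
\end{equation}
where the $\beta_k$ may also be chosen with knowledge of $f$.

\begin{theorem}\label{thm-hb}
Let $n-m\ge3$ and $\beta:=\exp(-12/(n-m))$. Then Theorems \ref{thm-cx} and \ref{thm-rate}{\rm (i)} remain true for the iteration \eqref{eq-hb} with $0\le\beta_k\le\beta$, if $\Lambda$ is replaced by $12\Lambda$ in their conclusions.
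\end{theorem}
\begin{proof}
Let $q=p$, assume \eqref{eq-small1}, and keep the notation of Section 3.2. Lemma \ref{lem-w} does not depend on the update formula. Since $\gamma$ is constant, that lemma gives \eqref{eq-sign} for each short pair, with $J$ as in \eqref{eq-J}. It also gives
\begin{equation}\label{eq-two}
\langle w,x_j\rangle\le(1+\delta)s_j\ \mbox{ for all } j,\qquad \langle w,x_j\rangle\ge(1-\delta)s_j\ \mbox{ for forward } j.
\end{equation}
Put $a:=\lfloor b/2\rfloor$. As $b\ge2$, we have $a\ge b/3\ge(n-m)/6$, so $\beta^{-a}\ge\exp(2)>7$. Let $k_0:=1$, and let $k_{i+1}$ be the $a$-th forward iteration after $k_i$, or $\infty$ if there is none. We show by induction on $i$ that
\begin{equation}\label{eq-hbind}
s_l\ge(1-4\delta)s_{k_i}\quad\mbox{and}\quad\|x_l\|\ge\tfrac12s_{k_i}\qquad\mbox{whenever } k_i<l\le k_{i+1}.
\end{equation}

Fix such an $l$. With $k_{-1}:=1$, the pair $(k_{i-1},l)$ is short. Take the corresponding $w$, and put $\Delta_j:=\langle w,x_{j-1}-x_j\rangle$. By \eqref{eq-sign}, \eqref{eq-hb} and (A2),
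\begin{equation}\label{eq-Delta}
\Delta_{j+1}\le\beta\max\{\Delta_j,0\}\quad\mbox{for } k_{i-1}\le j<l.
\end{equation}
If $\Delta_{k_i}\le0$, which is the case for $i=0$, then $\langle w,x_l\rangle\ge\langle w,x_{k_i}\rangle$. Suppose that $\Delta_{k_i}>0$. Applying \eqref{eq-Delta} to the later indices gives
\[
\langle w,x_{k_i}-x_l\rangle\le\frac\beta{1-\beta}\Delta_{k_i}.
\]
Applying it to the earlier indices gives $\Delta_j\ge\beta^{j-k_i}\Delta_{k_i}$ for $k_{i-1}<j\le k_i$. There are at least $a$ such $j$, so
\[
\langle w,x_{k_{i-1}}-x_{k_i}\rangle\ge(\beta^{-a}-1)\frac\beta{1-\beta}\Delta_{k_i}\ge6\,\langle w,x_{k_i}-x_l\rangle.
\]
By \eqref{eq-two}, the induction hypothesis and $\delta\le\frac18$, the left-hand side is at most
\[
\Big(\frac{1+\delta}{1-4\delta}-(1-\delta)\Big)s_{k_i}\le11\delta s_{k_i}.
\]
In both cases, therefore, $\langle w,x_l\rangle\ge\langle w,x_{k_i}\rangle-2\delta s_{k_i}\ge(1-3\delta)s_{k_i}$. Now \eqref{eq-hbind} follows from \eqref{eq-two} and $\|w\|^2\le1+\delta$.

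Given $k$, take the largest $i$ with $k_i\le k$. Then $i\le k/a\le3k/b$, and \eqref{eq-hbind} and \eqref{eq-const} yield
\[
\min\{s_{k+1},\|x_{k+1}\|\}\ge\tfrac12R(1-4\delta)^i\ge\tfrac12R\exp(-24\delta k/b)\ge\tfrac12D(12\Lambda k).
\]
This is the rate bound. The complexity bound follows as in the proof of Theorem \ref{thm-cx}, with $\sigma^2=1/(12\Lambda K)$.
\end{proof}

\subsection{Coefficients of arbitrary sign}
Some methods violate (A2). For example, the extragradient step $y=x-vg(x)$, $x^+=y+vg(x)-v'g(y)$ consists of two iterations of Algorithm \ref{alg} with $m=2$ and one negative coefficient. The function \eqref{eq-f} is not suitable for such methods, because a forward and a backward normal with the same index span $e$. We use instead a function whose facet normals lie on only $m+1$ lines.

\begin{theorem}\label{thm-sign}
Let $1\le m<n$, $q=p\in(0,1]$ and $L,R>0$, and put $\Lambda':=32(m+1)^4$.
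\begin{enumerate}[{\rm (i)}]
\item Suppose that $\eta>0$ and $\Lambda'\sigma^2\le2$. There exist a continuous quasi-convex function $f$ with $\eta\|x\|^p\le f(x)\le L\|x\|^p$ on $\R^n$, and a point $x_1$ with $\|x_1\|=R$, such that each run of Algorithm \ref{alg} from $x_1$ satisfying {\rm (A1)} has
\[
\dist(x_{k+1},X^*)\ge\tfrac12D(\Lambda'k)\quad\mbox{for each } k\in\IN.
\]
If $p=1$, then $f$ is convex and $L$-Lipschitz.
\item If $K\in\IN$ and $\sigma^2=1/(\Lambda'K)$, then each such run has
\[
\min_{1\le k\le K}f(x_k)-f^*\ge L\Big(\frac{R}{4\sqrt{\Lambda'K}}\Big)^p.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Assume first that $n=m+1$. Put $\tau:=2n^{3/2}\sigma$ and $\theta:=2n\tau^2=\Lambda'\sigma^2/4\le\frac12$. Let $B:=I-(1-\tau)ee^{\top}$ and $a_i:=Be_i$. For $x\in\R^n$, write $z(x):=Bx$ and $c(x):=B^{-1}x$. Then $z_i=\langle a_i,x\rangle$ and $x=\sum_ic_ia_i$. Denoting averages of coordinates by bars, we have
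\begin{equation}\label{eq-cz}
z_i-z_j=c_i-c_j\quad\mbox{and}\quad\bar z=\tau^2\bar c.
\end{equation}
Define
\[
F(x):=\max_{1\le i\le n}\max\Big\{-z_i(x),\ \frac{z_i(x)}{2n}\Big\},\qquad f:=LF^p,\qquad x_1:=Re.
\]
The function $F$ is sublinear, and $F(x)\le\|z\|\le\|x\|$. Since $|z_i|\le2nF(x)$, we also have $\|x\|\le\|z\|/\tau\le F(x)/\sigma$. So $f$ has the stated properties.

The sublevel sets of $f$ are polytopes. An extreme quasi-subgradient at $x\ne0$ is therefore a positive multiple either of $-a_i$ with $z_i=-F(x)$, or of $a_i$ with $z_i=2nF(x)$. We claim that for this index $i$,
\begin{equation}\label{eq-ex}
c_i>0\quad\Longrightarrow\quad c_j\ge(1-\theta)c_i\ \mbox{ for each } j.
\end{equation}
In the first case $z_i$ is the smallest coordinate of $z$, so $c_i$ is the smallest coordinate of $c$ by \eqref{eq-cz}. In the second case $c_i$ is the largest coordinate of $c$. Since $z_j\ge-F(x)$ for all $j$, we then have $n\bar z\ge(n+1)F(x)$, and
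\[
c_i-c_j=z_i-z_j\le(2n+1)F(x)\le2n\bar z=\theta\bar c\le\theta c_i.
\]
This proves \eqref{eq-ex}.

Let $i_k$ be the index for which $g_k$ is parallel to $a_{i_k}$, and let $I_k:=\{i_j:j\in S_k\}$. Then $|I_k|<n$, and step $k$ changes only the coordinates $c_i$ with $i\in I_k$. Put
\[
\Psi_k:=\max_{i\notin I_k}c_i(x_{k+1}),\qquad\mbox{so that }\ \Psi_0=\frac{R}{\tau\sqrt n}.
\]
Suppose that $\Psi_{k-1}>0$ is attained at $i\notin I_{k-1}$. If $i\notin I_k$, then $\Psi_k\ge\Psi_{k-1}$. Otherwise $i=i_k$, and by \eqref{eq-ex} any $j\notin I_k$ satisfies $c_j(x_{k+1})=c_j(x_k)\ge(1-\theta)\Psi_{k-1}$. Hence $\Psi_k\ge(1-\theta)^k\Psi_0$ for each $k$. Finally, $c_i(x)=\langle B^{-1}e_i,x\rangle$ and $\|B^{-1}e_i\|^2\le1+1/(n\tau^2)\le4/(n\tau^2)$. It follows that
\[
\|x_{k+1}\|\ge\tfrac12R(1-\theta)^k\ge\tfrac12R\exp(-2\theta k)=\tfrac12D(\Lambda'k).
\]

If $n>m+1$, write $x=(x',x'')$ with $x'\in\R^{m+1}$, replace $F$ by $(F(x')^2+\|x''\|^2)^{1/2}$, and start with $x''=0$. The new function is sublinear and lies between $\sigma\|x\|$ and $\|x\|$. Its subdifferential at $(x',0)$ with $x'\ne0$ is $\partial F(x')\times\{0\}$, and this set generates $\partial^*f(x',0)$. So the iterates keep $x''=0$, and the preceding argument applies.

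(ii) By (i), $\|x_k\|\ge R/4$ for each $k\le K$. Hence $f(x_k)\ge L(\sigma R/4)^p$.
\end{proof}

A standard linear independence argument shows that the range $m<n$ in Theorem \ref{thm-sign} is exact; compare \cite{MKK} for smooth functions.

\begin{proposition}
Let $f:\R^n\to\R$ be continuous and quasi-convex with $X^*\ne\emptyset$, and let $m=n$. For each initial point and each oracle, there are real coefficients for which Algorithm \ref{alg} reaches $X^*$ in at most $n$ steps.
\end{proposition}
\begin{proof}
Fix $x^*\in X^*$, and let $x_{k+1}$ be its projection onto $x_1+{\rm span}\{g_1,\dots,g_k\}$. Then $x_k-x^*$ is orthogonal to $g_1,\dots,g_{k-1}$. If $x_k\notin X^*$, then $x^*$ is an interior point of $\{f<f(x_k)\}$, so $\langle g_k,x_k-x^*\rangle>0$. Thus $g_k\notin{\rm span}\{g_1,\dots,g_{k-1}\}$. If the run has not stopped earlier, then $g_1,\dots,g_n$ span $\R^n$ and $x_{n+1}=x^*$.
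\end{proof}

\begin{remark}
We do not claim that the powers $\mu^3$ and $(m+1)^4$ are optimal, and we have not proved analogues of Theorems \ref{thm-hb} and \ref{thm-sign} for $q>p$. Methods that store a freely reweighted aggregate of past subgradients, or that change the metric, lie outside our model.
\end{remark}

\end{document}
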